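# On the Oblivious Transfer Capacity of General Wiretapped Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Honest-but-curious users Alice and Bob want to perform string oblivious transfer (OT) over a finite memoryless channel $p(y,z|x)$, while hiding their inputs from an eavesdropper Eve who colludes with neither. For the degraded erasure channel, the capacity is known to be the smaller of the two-party OT capacity $C_0$ and the secrecy capacity $C_s$. We treat arbitrary channels. We prove that the capacity is at least $\min\{C_0,\ I(X;Y)-I(X,Y;Z)\}$, for an input law that depends only on Bob's channel. Thus, whenever $C_0<I(X;Y)$, a weak enough eavesdropper costs no rate at all, even on channels whose $C_0$ is unknown. For degraded channels, the second term is the secrecy rate minus $I(Y;Z|X)$, Eve's information about Bob's noise. We give degraded channels with arbitrarily large $I(Y;Z|X)$ on which the resulting threshold is exact to within four bits. Finally, we prove that the capacity is strictly below $C_s$ for every degraded channel with $C_s>0$ and no erasure-like output, including Wyner's binary symmetric wiretap channel.

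## I. Introduction

Two users who distrust each other cannot, in general, compute securely by noiseless communication alone. They can do so given oblivious transfer [4], and a noisy channel can supply it [5].

In string OT, Bob receives one of Alice's two strings. His choice stays hidden from her, and the other string stays hidden from him. The best string length per channel use is the OT capacity $C_0$, introduced by Nascimento and Winter [6]. Ahlswede and Csiszár [7] found it for erasure channels and proved that $C_0\le\max_{P_X}\min\{I(X;Y),H(X|Y)\}$. Despite better upper bounds [8] and lower bounds [9], no general formula is known, even for the binary symmetric channel (BSC).

Mishra, Dey, Prabhakaran and Diggavi added an eavesdropper and found the capacity when Bob and Eve see independent erasures [2]. In [1] they turned to the degraded erasure channel. They observed that Eve then knows part of the noise on which OT relies, and their protocol spends rate to counter this. Pei, Kang and Liu [3] later showed that a single secret bit suffices, so that the capacity of that channel is $\min\{C_0,C_s\}$. They also gave a lower bound for a class of erasure-like channels. All these protocols are built around an erasure pattern.

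We ask what the eavesdropper costs on a general channel, and whether her knowledge of the noise ever has a real price. Our main result turns an arbitrary two-party protocol into a wiretap-secure one. No rate is lost as long as Eve's information fits into the gap between $I(X;Y)$ and the OT rate. Two converses, valid for any number of rounds, then show that the difficulty identified in [1] is real beyond erasure channels. It can cost nearly half of the rate, and without erasure-like outputs it always keeps OT below the secrecy capacity.

Section II defines the problem and Section III states the results. Section IV gives the protocol. Sections V and VI prove the remaining theorems.

## II. Problem Statement

Alice has a memoryless channel $p(y,z|x)$ to Bob and Eve, with marginal $W(y|x)$ to Bob. She and Bob also share an unlimited public channel, which Eve overhears. Alice holds $m$-bit strings $K_0,K_1$ and Bob holds a bit $U$. These are independent and uniform. All variables take finitely many values, logarithms are binary, and $h$ is the binary entropy.

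**Definition 1.** In an $(n,m)$-*protocol*, Alice uses the noisy channel $n$ times. Finitely many public messages may be exchanged before, between and after these uses. Alice and Bob have private randomness $\omega_A,\omega_B$. With $F$ denoting the transcript, the final views are
$$V_A=(K_0,K_1,\omega_A,X^n,F),\quad V_B=(U,\omega_B,Y^n,F),\quad V_E=(Z^n,F).$$

**Definition 2.** A rate $R$ is *achievable* if there are protocols with $m/n\to R$, and estimates $\hat K_U$ computed from $V_B$, such that
$$P[\hat K_U\ne K_U]\to0,\tag{1}$$
$$I(K_{\bar U};V_B)\to0,\tag{2}$$
$$I(U;V_A)\to0,\tag{3}$$
$$I(K_0,K_1,U;V_E)\to0.\tag{4}$$
The *capacity* $C$ is the supremum of achievable rates. Dropping (4) gives the two-party capacity $C_0$.

**Definition 3.** The channel is *degraded* if $p(y,z|x)=W(y|x)Q(z|y)$. Its secrecy capacity is then $C_s=\max_{P_X}I(X;Y|Z)$, with or without public discussion [10]–[12]. An output $y$ is *erasure-like* if there are inputs $x\ne x'$ with $W(y|x)W(y|x')>0$ such that $p(z|x)/p(z|x')$ is the same for all $z$ with $Q(z|y)>0$.

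**Definition 4.** $W$ is *homogeneous* if its inputs form an abelian group that acts on the outputs, with $W(g\cdot y|g+x)=W(y|x)$. Erasure channels and additive noise channels are examples.

Always $C\le C_0$. For degraded channels also $C\le C_s$, since $K_0$ is a secret key when $U=0$.

## III. Summary of Results

For a given input law, put
$$\Delta=I(X;Y)-I(X,Y;Z)=I(X;Y)-I(X;Z)-I(Y;Z|X).$$

**Theorem 1.** *For every $W$ there is an input law $P^*$, uniform if $W$ is homogeneous, with the following property. For every channel $p(y,z|x)$ with marginal $W$,*
$$C\ge\min\{C_0,\Delta\},$$
*where $\Delta$ is evaluated at $P^*$. In particular,*
$$C=C_0\quad\text{whenever}\quad I(X,Y;Z)\le I(X;Y)-C_0.$$
*If $Y$ and $Z$ are independent given $X$, then moreover $C\ge\min\{C_0,(C_0+\Delta)/2\}$.*

For example, let $W$ be a BSC($p_1$), and let Eve see either $X$ or $Y$ through a BSC($p_2$). Then $\Delta=h(p_2)-h(p_1)$ and $C_0\le h(p_1)$. So $C=C_0$ as soon as $h(p_2)\ge2h(p_1)$.

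The last part of the theorem also gives explicit capacities. Let $W$ be a binary erasure channel with erasure probability $\epsilon\le1/2$, and let Eve have an independent BSC($p$). Then $C=\min\{\epsilon,h(p)/2\}$. The converse follows from $C_0=\epsilon$ and Lemma 5 below.

For degraded channels, $\Delta=I(X;Y|Z)-I(Y;Z|X)$. On the erasure channel the subtracted term is unnecessary [3]. The next theorem shows that in general all of it is needed.

Let $q$ be a power of two and $k\ge0$ an integer. In the *point–line channel*, Alice inputs a non-vertical line in $\mathbb F_q^2$ and a $k$-bit string. Bob receives the string and a uniform point on the line. Eve receives only a uniform non-vertical line through Bob's point. This channel is degraded, and $W$ is homogeneous.

**Theorem 2.** *The point–line channel has $C_0=\log q$ and $C_s=k+(1-1/q)\log q$. At the uniform input, $\Delta=k$. Its capacity satisfies*
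$$\min\Big\{\log q,\frac{\log q+k-1}2\Big\}\le C\le\min\Big\{\log q,\frac{\log q+k+4}2\Big\}.$$

On these channels $C=C_0$ if $\Delta\ge C_0$, and $C<C_0$ if $\Delta<C_0-4$. Meanwhile $I(Y;Z|X)=(1-1/q)\log q$ is unbounded. For $k=0$, the ratio $C/\min\{C_0,C_s\}$ tends to $1/2$ as $q$ grows.

A strict loss occurs on small alphabets too.

**Theorem 3.** *If a degraded channel has $C_s>0$ and no erasure-like output, then $C<C_s$.*

Consider Wyner's cascade of a BSC($p_1$) and a BSC($p_2$), with $0<p_2\le p_1<1/2$. Koyama and Watanabe [9] proved $C_0\ge h(2p_1(1-p_1))-h(p_1)$, which is at least $C_s$. Theorem 3 therefore gives $C<\min\{C_0,C_s\}$. If the two marginal channels are kept but their noises are made independent, Theorem 1 gives $C\ge C_s$.

For binary inputs and an eavesdropper who sees Bob's output through an erasure channel, as in [1], we obtain a dichotomy.

**Theorem 4.** *Let $W$ have binary input and positive Shannon capacity. Let Eve receive an erasure with probability $\epsilon_2\in(0,1)$, and $Y$ otherwise. Let $\epsilon_1$ be the total probability of the outputs with $W(y|0)=W(y|1)$. If $\epsilon_1=0$, then $C<C_s$ for every $\epsilon_2$. If $\epsilon_1>0$, then $C=C_s$ whenever $\epsilon_2(1-\epsilon_1)\le\epsilon_1$.*

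These results do not determine $C$ in general when $\Delta<C_0$, and Theorem 3 does not quantify its gap.

## IV. Achievability of Theorem 1

We first explain the ideas. Reserving channel uses for secret keys would lose a constant fraction of the rate. The secrecy must instead come from the mutual information that the two-party protocol wastes. Some of it is disclosed by the public discussion. The rest survives as a correlation, and reconciling that correlation in the usual way could destroy the OT.

We recover both parts in three steps.

1. Bob reveals his whole channel output to Alice, up to a twofold ambiguity. She gets one candidate for each value of his choice bit. Koyama and Watanabe [9] obtain two candidates from linear hashing under a symmetry condition. Lemma 2 obtains them after an arbitrary OT protocol.
2. Many blocks are run together, and each message is compressed against its receiver's data. The cost is the internal information of the protocol (cf. [13]). Lemma 3 ties the blocks to one choice bit without letting their small leaks accumulate.
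3. Alice hashes each candidate together with the uncompressed transcript. As in key generation through omniscience [14], the secrecy obtained is entropy minus communication. The dependence on the protocol cancels in this difference, leaving at least $\Delta$.

As in [1], the two hash inputs overlap. As in [3], one secret bit hides the choice from Eve. Lemmas 1–3 are proved in Appendix B.

Call $R$ *weakly achievable with $P$* if, along a sequence of lengths, it is attained by protocols that begin with $n$ i.i.d. inputs of law $P$ and satisfy (1), (3) and $I(K_{\bar U};V_B)=o(n)$.

**Lemma 1.** *For every $\delta>0$, some rate above $C_0-\delta$ is weakly achievable with some $P$. If $W$ is homogeneous, $P$ can be taken uniform.*

Fix $R$ weakly achievable with $P$, and evaluate $\Delta$ at $P$. Put $\rho=\min\{R,\Delta\}$. In the *independent case*, where $Y$ and $Z$ are independent given $X$, put instead $\rho=\min\{R,(R+\Delta)/2\}$. Assume $\rho>0$, and let $c=\log|\mathcal Y|+R+1$.

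A *block* consists of $n$ i.i.d. inputs followed by a discussion $F=(F_1,\dots,F_r)$. Let $A$ be $X^n$ together with Alice's randomness, and let $B$ be $Y^n$ together with Bob's. Put
$$\Gamma=H(F|A)+H(F|B).$$
For a bit $J$, write $\operatorname{adv}(J|V)=\mathbb E\,|P(J=0|V)-P(J=1|V)|$.

**Lemma 2.** *For every $\gamma\in(0,1/10)$ there is a block with $n\ge1/\gamma$ in which Bob holds a bit $J$, Alice computes strings $S_0,S_1$ of at most $cn$ bits, and:*

*(a) $\operatorname{adv}(J|A,F)\le\gamma^2$;*

*(b) $H(S_J|B,F)\le\gamma n$ and $H(S_{\bar J}|B,F,S_J)\ge(\rho-\gamma)n$;*

*(c) $H(F,S_0,S_1|Z^n,J)-\Gamma\ge(2\rho-\gamma)n$;*

*(d) for both $S=S_J$ and $S=S_{\bar J}$,*
$$\max\{H(F,S|Z^n,J)-\Gamma,\ H(S|Z^n,J,F)\}\ge(\rho-\gamma)n.$$

**Lemma 3.** *Let $(V^{(i)},J^{(i)})$, $i\le N$, be i.i.d. with $\operatorname{adv}(J|V)\le\gamma^2$, where $\gamma<1/10$. Alice holds $V^N$. Bob holds $J^N$ and an independent uniform bit $\Sigma$. There is a discussion of at most $8N$ bits that makes public a set $\mathcal I$ and the bits $d_i=J^{(i)}\oplus\Sigma$ for $i\in\mathcal I$. Alice's advantage on $\Sigma$ tends to zero, and $|\mathcal I|\ge(1-8\gamma)N$ except with probability $e^{-\Omega(\sqrt N)}$.*

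**Protocol 1.** Fix a small $\gamma$ and the block of Lemma 2. Let $m=\lfloor(\rho-(20+16c)\gamma)nN\rfloor$.

0. **Alice and Bob** spend $N$ channel uses on a bit $\Theta$ that is secret from Eve. Since $I(X;Y)-I(X;Z)\ge\Delta>0$, one-way key agreement [11], [12] does this with exponentially small error. In the independent case they simply set $\Theta=0$.
1. **Alice and Bob** run $N$ independent blocks in parallel, without sending the messages $F_j$ themselves. The $N$ copies of $F_j$ are conveyed by a Slepian–Wolf code. Its rate is $H(F_j|B,F_{<j})+1/r$ if Alice is the sender, and $H(F_j|A,F_{<j})+1/r$ otherwise.
2. **Bob** sets $\Sigma=U\oplus\Theta$. They run the discussion of Lemma 3 with $V^{(i)}=(A^{(i)},F^{(i)})$.
3. **Alice** forms, for $v=0,1$,
$$T_v=\Big(F^N,\ \big(S^{(i)}_{v\oplus d_i}\big)_{i\in\mathcal I}\Big).$$
She publishes a random function to $\lceil2\gamma nN\rceil$ bits and its values at $T_0$ and $T_1$.
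4. **Alice** publishes independent random functions $g_0,g_1$ to $m$ bits, and the ciphertexts $K_{v\oplus\Theta}\oplus g_v(T_v)$ for $v=0,1$.
5. **Bob** recovers $T_\Sigma$ using step 3, and decrypts ciphertext number $\Sigma$.

**Lemma 4.** *Protocol 1 satisfies (1)–(4) as $N\to\infty$.*

The proof is in Appendix A. In outline:

- $T_\Sigma$ collects the strings $S_J$, which Bob almost knows. This gives (1).
- $T_{\bar\Sigma}$ collects the strings $S_{\bar J}$, which have high entropy for Bob. This gives (2).
- Lemma 3 gives (3).
- Step 1 publishes about $N\Gamma$ bits, so (c) and (d) leave enough entropy against Eve. This gives (4).

The protocol uses the channel at most $(n+1)N$ times. Letting $N\to\infty$ and then $\gamma\to0$ gives $C\ge\rho$. Now apply Lemma 1 with $\delta\to0$, and let $P^*$ be a limit point of the resulting input laws. It depends only on $W$. Since $\Delta$ is continuous in the input law, Theorem 1 follows. ∎

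## V. Proof of Theorem 2

Both converses start from the following standard consequences of (1)–(4) (cf. [2], [7]).

**Lemma 5.** *Take protocols of rate $R$ satisfying (1)–(4), condition on $U=0$, and put $K=K_0$. Then*
$$H(K|Y^n,F)=o(n),\quad H(K|Z^n,F)\ge nR-o(n),\quad H(X^n|Y^n,F,K)\ge nR-o(n).\tag{5}$$
*Also $2R\le\max_{P_X}H(X|Z)$.*

*Proof.* The joint law of $(V_A,V_B)$ is a function of $V_A$, times a function of $V_B$, times $\prod_tW(y_t|x_t)$. Hence $V_A-(X^n,F)-(Y^n,F)-V_B$ is a Markov chain, also for a fixed $U$. Given $U=u$, the string $K_u$ can therefore be guessed with vanishing error from $(Y^n,F)$, and also from $(X^n,F)$.

By (3), the laws of $V_A$ under $U=0$ and $U=1$ are $o(1)$-close in total variation. So under $U=0$ both strings can be guessed from $(X^n,F)$. Fano's inequality gives the first claim and $H(K_0,K_1|X^n,F)=o(n)$. The second claim follows from (4). The third follows from (2) and
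$$H(X^n|Y^n,F,K_0)\ge H(K_1|Y^n,F)-H(K_0|Y^n,F)-H(K_1|X^n,F).$$
Finally, (4) gives $2m\le H(X^n|Z^n)+o(n)$. ∎

**The parameters and the lower bound.** View Alice's line as a uniform affine function $\ell$, and Bob's point as $(t,\ell(t))$. Bob announces $e=t-U$, and Alice sends $K_v+\ell(e+v)$ for $v=0,1$. This is a perfect two-party OT. Since $H(X|Y)\le\log q$ for every input law, $C_0=\log q$.

At the uniform input, $I(X;Y)=k+\log q$, $I(Y;Z)=\log q$ and $I(X;Z)=(\log q)/q$. By symmetry and concavity, this input attains $C_s$.

For the lower bound, run the OT above on a fraction $\theta=R/\log q$ of the channel uses. The other uses and the $k$-bit strings give a secret key at any rate below $k+(1-\theta)(1-1/q)\log q$. This exceeds $R$ if $2R<\log q+k-1$. Alice pads both strings with the same key and swaps them according to one more key bit. Eve's view of the OT phase can be simulated from Bob's. His view of that phase depends on the inputs only through the padded $K_U$ and the padded $U$, so (4) holds.

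**The upper bound.** Shifting Alice's line by an affine function shifts both outputs accordingly. By the shifting argument in the proof of Lemma 1, we may thus assume that all inputs are uniform and sent in advance.

Apply Lemma 5, and add the $k$-bit strings to $F$. This lowers $H(K|Z^n,F)$ by at most $nk$ and leaves the rest of (5) unchanged. Write $X,Y,Z$ for the sequences of Alice's lines, Bob's points and Eve's lines, and put $G=(F,K)$. It suffices to show that
$$H(K|Z,F)+H(X|Y,G)\le n\log q+4n+o(n),\tag{6}$$
since then $2R-k\le\log q+4$.

The transcript has law $P(f|x,y)=\alpha_f(x)\beta_f(y)$. The discussion can also be run on non-incident pairs, so $\sum_f\alpha_f(x)\beta_f(y)=1$ for all $x,y$. As in [16], we compare with a run on independent data. In that run, $y$ has law $\mu_f(y)\propto\beta_f(y)$ given $f$. For index sets $\mathcal S'\subseteq\mathcal S$, use the marginals of $\mu_F$ to define
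$$L(\mathcal S|\mathcal S')=\log\frac{\mu_F(Y_{\mathcal S'})}{\mu_F(Y_{\mathcal S})}.$$

*Step 1: a bound for all index sets at once.* Fix $\mathcal S'$. Then
$$P(y|x,f)\,2^{L([n]|\mathcal S')}=\frac{\sum_{y':\,y'_{\mathcal S'}=y_{\mathcal S'}}\beta_f(y')}{\sum_{y'\text{ on }x}\beta_f(y')}.$$
To average this for a fixed $x$, multiply by $q^{-n}\alpha_f(x)\beta_f(y)$ and sum over $f$ and over $y$ on $x$. For each value of $y_{\mathcal S'}$, the sum of $\beta_f(y)$ is at most the denominator. The average is therefore at most
$$q^{-n}\sum_{y':\,y'_{\mathcal S'}\text{ on }x_{\mathcal S'}}\ \sum_f\alpha_f(x)\beta_f(y')=q^{\,n-|\mathcal S'|}.$$
Divide by the right side, sum over the $2^n$ sets, and apply Jensen's inequality:
$$\mathbb E\max_{\mathcal S'}\big[L([n]|\mathcal S')+|\mathcal S'|\log q\big]\le n\log q+H(Y|X,F)+n.\tag{7}$$

*Step 2: a second Bob.* Let $Y'$ be a conditionally independent copy of $Y$ given $(X,G)$, and let $\mathcal S=\{i:Y_i=Y'_i\}$. Two distinct points determine a line, and one point leaves $q$ lines. Hence $H(X|Y,Y')\le\mathbb E|\mathcal S|\log q$. Since $K-(X,F)-Y$ is a Markov chain,
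$$H(Y|Y',G)=H(Y|X,F)+I(X;Y|Y',G)\ge H(Y|X,F)+H(X|Y,G)-\mathbb E|\mathcal S|\log q.\tag{8}$$
Cross-entropy is at least entropy, $H(\mathcal S)\le n$, and $Y_{\mathcal S}$ is a function of $(\mathcal S,Y')$. With (5), these give
$$\mathbb E\,L([n]|\mathcal S)\ge H(Y|\mathcal S,Y_{\mathcal S},F)\ge H(K|\mathcal S,Y_{\mathcal S},F)+H(Y|Y',G)-n-o(n).\tag{9}$$

*Step 3: Eve's uncertainty on $\mathcal S$.* Bound $H(Y_{\mathcal S}|\mathcal S,Z,F)$ by the cross-entropy with the marginal of $\mu_F$ on $\mathcal S$, conditioned on the points lying on $Z_{\mathcal S}$. Given $(Y,F,\mathcal S)$, a sequence that agrees with $Y_{\mathcal S}$ exactly on $\mathcal S'$ lies on $Z_{\mathcal S}$ with probability at most $q^{-|\mathcal S\setminus\mathcal S'|}$. By Jensen's inequality,
$$\begin{aligned}H(Y_{\mathcal S}|\mathcal S,Z,F)&\le\mathbb E\log\sum_{\mathcal S'\subseteq\mathcal S}2^{L(\mathcal S|\mathcal S')}q^{-|\mathcal S\setminus\mathcal S'|}\\&\le n+\mathbb E\max_{\mathcal S'\subseteq\mathcal S}\big[L(\mathcal S|\mathcal S')-|\mathcal S\setminus\mathcal S'|\log q\big].\end{aligned}\tag{10}$$

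Finally, $H(K|Z,F)\le n+H(Y_{\mathcal S}|\mathcal S,Z,F)+H(K|\mathcal S,Y_{\mathcal S},F)$. Substitute (8)–(10) and use $L([n]|\mathcal S)+L(\mathcal S|\mathcal S')=L([n]|\mathcal S')$. The left side of (6) is then at most
$$3n+\mathbb E\max_{\mathcal S'}\big[L([n]|\mathcal S')+|\mathcal S'|\log q\big]-H(Y|X,F)+o(n).$$
Now (7) gives (6). ∎

## VI. Proofs of Theorems 3 and 4

### A. Theorem 3

At rate $C_s$, Bob's messages can tell Eve almost nothing about Alice, so Eve could have produced them herself. We show that Bob can then remain uncertain about $X^n$ only if some output is erasure-like.

Suppose $C=C_s$. Take protocols with rate tending to $C_s$, apply Lemma 5, and put $G=(F,K)$. Let $A=(K_0,K_1,\omega_A)$, so that $X^n$ is a function of $(A,F)$.

*Step 1: Eve can imitate Bob.* Follow the quantity $I(A;\omega_B,Y^t|Z^t,F_{\le j})$ through the protocol. It starts at zero. A channel use raises it by at most $I(X_t;Y_t|Z_t)\le C_s$. A message from Alice does not raise it. A message $F_j$ from Bob, sent after $t(j)$ channel uses, lowers it by exactly $I(A;F_j|Z^{t(j)},F_{<j})$. Let $D$ be the sum of these decreases. Then
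$$D+I(K;Y^n|Z^n,F)+I(X^n;Y^n|Z^n,G)\le nC_s.$$
By (5),
$$D=o(n),\qquad I(X^n;Y^n|Z^n,G)=o(n).\tag{11}$$

Let $\tilde P$ be the law of $(A,Z^n,F)$ when Eve takes Bob's place and draws each of his messages from $P(f_j|z^{t(j)},f_{<j})$. By the chain rule, $D$ is the divergence of the true law from $\tilde P$. Moreover,
$$\tilde P(z^n|a,f)\propto\beta(z^n,f)\prod_tp(z_t|x_t),\tag{12}$$
where $\beta$ is the product of Eve's message probabilities.

*Step 2: one letter.* Choose $\eta=\eta_n\to0$ with $D/(\eta n)\to0$. For $0\le t<n$, let $\mathcal T$ be a uniform set of $t$ indices, let $i$ be uniform outside $\mathcal T$, and let $\mathcal O$ be the set of remaining indices. Let $D_t$ be the expected divergence of $P(Z_i|A,F,Z_{\mathcal O})$ from $\tilde P(Z_i|A,F,Z_{\mathcal O})$. Revealing $Z^n$ in random order gives $\sum_tD_t\le D$. Fix $t\le\eta n$ with $D_t\le D/(\eta n)$, and put
$$\Omega=(\mathcal T,i,G,X_{\mathcal T},X_{<i},Z_{\mathcal O}).$$

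Summing (12) over $z_{\mathcal T}$ shows that $\tilde P(z_i|a,f,z_{\mathcal O})$ has the form
$$p_\theta(z_i|x_i)\propto p(z_i|x_i)\,\theta(z_i).$$
The weight function $\theta$ depends only on $(f,x_{\mathcal T},z_{\mathcal O})$, so it is determined by $\Omega$. By convexity of divergence,
$$\mathbb E\,D\big(P(Z_i|X_i,\Omega)\,\|\,p_\theta(\cdot|X_i)\big)\le D_t\to0.\tag{13}$$
The chain rule over $i\notin\mathcal T$, together with (11), gives
$$I(X_i;Y_i|Z_i,\Omega)\le\frac{I(X^n;Y^n|Z^n,G)+t\log|\mathcal Z|}{n-t}\to0.\tag{14}$$
Since $Z^n-Y^n-(X^n,G)$ is a Markov chain, the same chain rule and (5) give
$$H(X_i|Y_i,\Omega)\ge\frac{H(X^n|Y^n,G)-t\log|\mathcal X|}{n-t}\ge C_s-o(1).\tag{15}$$
Given $(X_i,Y_i,\Omega)$, the symbol $Z_i$ still has law $Q(\cdot|Y_i)$.

*Step 3: the limit.* By (15), with probability bounded away from zero, $\Omega$ takes a value under which $H(X_i|Y_i)\ge C_s/2$. By Markov's inequality, we can choose such a value for each $n$ so that the conditional versions of (13) and (14) also tend to zero. Let $\nu$ be a limit point of the resulting laws of $(X_i,Y_i,Z_i)$.

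Since $H_\nu(X|Y)>0$, there are $y$ and $x\ne x'$ with $\nu(x,y)\nu(x',y)>0$. In particular, $W(y|x)W(y|x')>0$. Under $\nu$, both $X-Y-Z$ and $X-Z-Y$ are Markov chains. Hence, for every $z$ with $Q(z|y)>0$,
$$\frac{\nu(x,z)}{\nu(x',z)}=\frac{\nu(x,y)}{\nu(x',y)}.$$
So $\nu(z|x)/\nu(z|x')$ is a positive constant over these $z$. By (13) and Pinsker's inequality, this ratio is the limit of $p_\theta(z|x)/p_\theta(z|x')$. The latter equals $p(z|x)/p(z|x')$ times a factor that does not depend on $z$. Thus $y$ is erasure-like, a contradiction. ∎

### B. Theorem 4

Here $p(z|0)=p(z|1)$ for Eve's erasure symbol. So $y$ is erasure-like exactly when $W(y|0)=W(y|1)>0$, and the first claim follows from Theorem 3.

The second claim uses the construction of [1], [3], with reconciliation as in [7]. Call the outputs with $W(y|0)=W(y|1)$ erased. Use a capacity-achieving input law, and let $c_0$ be the mutual information given an unerased output. Then $C_s=\epsilon_2(1-\epsilon_1)c_0$. Put $a=\min\{\epsilon_1,1-\epsilon_1\}$. Sizes and rates below are adjusted by arbitrarily small amounts.

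The users generate $\Theta$ as before, and Bob sets $\Sigma=U\oplus\Theta$. He picks disjoint uniform sets: $L_\Sigma$ of $an$ unerased positions, $L_{\bar\Sigma}$ of $an$ erased positions, and $L$ of $(1-\epsilon_1-a)n$ unerased positions. He announces $(L_0,L_1,L)$. Erasures are i.i.d. and independent of the input, so Alice learns nothing about $\Sigma$.

For each of the three sets, Alice sends a Slepian–Wolf message of rate $H(X)-c_0$. She then runs step 4 of Protocol 1 with $T_v=X_{L_v\cup L}$. Bob decodes $T_\Sigma$.

Given the sets and these messages, $X_{L_{\bar\Sigma}}$ retains $ac_0n$ bits of uncertainty for both Bob and Eve. Independently of it, $T_\Sigma$ retains $C_sn$ bits for Eve. By Lemma 6 in Appendix B, the rate $\min\{ac_0,C_s\}$ is achievable. This equals $C_s$ when $\epsilon_2(1-\epsilon_1)\le\epsilon_1$. ∎

## Appendix A. Proof of Lemma 4

Call a probability or a total variation distance *tiny* if it is $e^{-\Omega(\sqrt N)}$. The secrets have $O(N)$ bits, so a tiny distance from independence implies vanishing mutual information. Decoding errors in steps 0 and 1 have tiny probability. We may therefore analyse the run in which all these decodings are replaced by their correct values.

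In that run the blocks are i.i.d. The messages $\Phi$ of step 1 are functions of $F^N$. By the chain rule, they have at most $N(\Gamma+2)$ bits for large $N$.

Let $\Psi$ consist of the transcript of step 2, the two check values of step 3, and the pairs $(S_0^{(i)},S_1^{(i)})$ for $i\notin\mathcal I$. Omit these pairs in the tiny event that $|\mathcal I|<(1-8\gamma)N$. Since $\gamma n\ge1$, $\Psi$ has at most $(13+16c)\gamma nN$ bits. We condition throughout on the function of step 3, which is independent of the blocks.

1. *Condition (1).* List the values of $(S^{(i)}_{J^{(i)}})_{i\le N}$ that have probability at least $2^{-1.5\gamma nN}$ given $(B^N,F^N)$. By Lemma 2(b) and the Chernoff bound, the list misses the true value with tiny probability. It yields at most $2^{1.5\gamma nN}$ candidates for $T_\Sigma$. The check value eliminates all wrong ones, except with tiny probability. Bob then obtains $K_{\Sigma\oplus\Theta}=K_U$.

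2. *Condition (2).* Let $E$ consist of $B^N$, $F^N$, all $S^{(i)}_{J^{(i)}}$, $\Sigma$, Bob's coins in step 2, and $\Psi$. Given $E$, the variable $T_{\bar\Sigma}$ determines all $S^{(i)}_{\bar J^{(i)}}$. Apply Lemma 2(b) and the Chernoff bound with deviation $\gamma nN$, and then Lemma 6(i) to $\Psi$ with $t=\gamma nN$. Except with tiny probability,
$$P(T_{\bar\Sigma}|E)\le2^{-m-\gamma nN}.$$
By Lemma 6(ii), the pad $g_{\bar\Sigma}(T_{\bar\Sigma})$ is within a tiny distance of uniform given $(E,g_0,g_1)$. Apart from the ciphertext using this pad, Bob's view is a function of $E,g_0,g_1,K_U$ and the data of step 0. This proves (2).

3. *Condition (3).* Alice's view bears on $\Sigma$ only through $(A^N,F^N)$ and the transcript of step 2. By Lemma 3, her advantage on $\Sigma$, and hence on $U$, vanishes.

4. *Condition (4).* Now let $E=(Z^{nN},J^N,\Sigma,\Phi,\Psi)$. Given $E$, the variable $T_\Sigma$ determines $(F,S_J)$ in every block, and $T_{\bar\Sigma}$ determines $(F,S_{\bar J})$ in every block. Argue as in item 2, using Lemma 2(c) and charging for both $\Phi$ and $\Psi$. Except with tiny probability,
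$$P(T_0,T_1|E)\le2^{-2m-\gamma nN}.$$
Likewise, Lemma 2(d) gives $P(T_v|E)\le2^{-m-\gamma nN}$ for both $v$. If the first term in (d) is the larger, the argument is the same. If the second is the larger, use $P(T_v|E)\le P(T_v|E,F^N)$, which holds because $T_v$ contains $F^N$. Then only $\Psi$ is charged.

   By Lemma 6(ii), the two pads are jointly within a tiny distance of uniform given $(E,g_0,g_1)$. Hence $I(K_0,K_1;V_E|U)\to0$. The rest of Eve's view depends on $U$ only through $U\oplus\Theta$, so $I(U;V_E)\to0$. In the independent case, $V_E$ can be simulated from $V_A$, and $I(U;V_E)\to0$ follows from (3). ∎

## Appendix B. Supporting Lemmas

**Proof of Lemma 1.** Suppose first that $W$ is homogeneous. Alice sends uniform symbols $X_t$ in advance. When the given protocol calls for input $x_t$, she announces $g_t=x_t-X_t$, and Bob uses $g_t\cdot Y_t$. The shifts are uniform and independent of the simulated run, so the simulation is exact.

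For general $W$, take two-party protocols of rate $R$. Run $M$ copies with the same choice bit, where $M\to\infty$ so slowly that (1)–(3) still hold. Along a subsequence, the expected input type converges to some $P_\infty$. By Chebyshev's inequality, the type of all $Mn$ inputs converges to $P_\infty$ in probability.

Fix $\tau>0$. Alice sends in advance $n'=\lceil Mn(1+\tau|\mathcal X|)\rceil$ i.i.d. symbols of law $P(x)=(P_\infty(x)+\tau)/(1+\tau|\mathcal X|)$, and announces their type. To simulate input $x$, she announces a uniform unused position holding $x$. If there is none she aborts, which has vanishing probability.

Each announced position is uniform among the unused ones, whatever the simulated run. The unused outputs depend on that run only through the type of the unused inputs. So Bob's view can be generated from his original view, the abort time and this type. The last two have $O(\log n')$ bits. Alice's view can be generated from her original view. Thus $R/(1+\tau|\mathcal X|)$ is weakly achievable with $P$. ∎

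**Proof of Lemma 2.** Run a protocol that weakly achieves $R$, on random strings $M_0,M_1$ and a random choice $J$. Let $V$ be Alice's final view. By (3), $\operatorname{adv}(J|V)=o(1)$. We extend the discussion, using a large integer $\Lambda$.

*Construction.* Bob draws $\xi$ uniformly from $[\Lambda]$ and sets $b^*=(J,Y^n,\xi)$. Call each possible triple $b$ a *candidate*, and its first entry its *class*. Let $t=\lceil\log(2\Lambda|\mathcal Y|^n)\rceil$. Alice computes $\pi(b)=P(b^*=b|V)\le1/\Lambda$. For $\pi(b)>0$ she sets
$$j(b)=\Big\lfloor\log\frac1{\Lambda\pi(b)}\Big\rfloor,\qquad w(b)=\pi(b)2^{j(b)}\in\Big(\frac1{2\Lambda},\frac1\Lambda\Big].$$
The candidates with $j(b)>t$ have total probability at most $1/\Lambda$.

For every candidate, Alice publishes an independent uniform label $\lambda(b)\in\{0,1\}^t$ and fingerprint $\varphi(b)\in[\Lambda^5]$. Bob then sends bits $\sigma_1,\dots,\sigma_t$ as follows.

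- After $j$ bits, for $j=0,\dots,t$, Alice *names* each $b$ with $j(b)=j$ whose label begins with $\sigma_1\cdots\sigma_j$. She announces its fingerprint, its class, and a number $\lfloor\Lambda^2w(b)\rfloor$ of *tickets*. She names at most $\Lambda^2$ candidates in all.
- Bob sends the bits of $\lambda(b^*)$ until he hears $\varphi(b^*)$. From then on he sends fresh uniform bits.

The tickets of class $u$ are numbered $1,\dots,N_u$ in order of announcement. Bob announces the number of a uniform ticket among his own, or $0$ if he has none. Alice lets $\hat Y_u$ be the output sequence of the class-$u$ candidate holding that number, or a default value if there is none. She sets $S_u=(\hat Y_u,M_u)$.

*Correctness and privacy of $J$.* Consider an ideal run with no cap on names, in which Bob recognises exactly when $b^*$ is named. The expected number of other named candidates is at most $\sum_b2^{-j(b)}\le2\Lambda$. By Markov's inequality and a union bound on fingerprint collisions, the real and ideal runs differ with probability at most $4/\Lambda$. In the ideal run, $\hat Y_J=Y^n$ unless $j(b^*)>t$.

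Also in the ideal run, for every named $b$,
$$P(b^*=b,\sigma\,|\,V,\lambda)=\pi(b)2^{-(t-j(b))}=2^{-t}w(b).$$
So for each number $s\le N_u$, the probability that $J=u$ and Bob sends $(\sigma,s)$ is at least $2^{-t}\Lambda^{-2}$. Alice's least error probability in guessing $J$ is therefore at least
$$\Lambda^{-2}\,\mathbb E_0\min\{N_0,N_1\},$$
where $\mathbb E_0$ takes $\sigma$ uniform and independent of $(V,\lambda)$.

Under this law and given $V$, the candidates with $j(b)\le t$ are named independently, with probabilities $2^{-j(b)}$. Hence $N_u/\Lambda^2$ has mean at least $P(J=u|V)-3/\Lambda$, and variance at most $\sum_b\pi(b)w(b)\le1/\Lambda$. It follows that
$$\operatorname{adv}(J|A,F)\le\operatorname{adv}(J|V)+O(\Lambda^{-1/2}),$$
where $F$ is now the full transcript. This proves (a).

Below, $\approx$ and $\gtrsim$ hide terms that become an arbitrarily small fraction of $n$ when first $\Lambda$ and then $n$ are taken large.

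*Part (b).* Fano's inequality gives $H(S_J|B,F)\approx0$. The tables $\lambda,\varphi$ are independent of the original run, and Alice's list of names, with their times, has $O_\Lambda(\log n)$ bits. So $H(M_{\bar J}|B,F)\gtrsim nR$, and therefore
$$H(S_{\bar J}|B,F,S_J)\gtrsim nR.\tag{16}$$

*Parts (c) and (d).* Given $(Y^n,F)$, Bob's randomness is independent of $A$. Hence $H(F|B)=I(A;F|Y^n)$. Also $H(F|A,Y^n)\ge H(F|A)-H(Y^n|X^n)$. Thus
$$H(F,Y^n)=H(Y^n)+I(A;F|Y^n)+H(F|A,Y^n)\ge\Gamma+nI(X;Y).$$
By Fano's inequality, $H(F,S_J)\gtrsim\Gamma+nI(X;Y)$.

Couple $J$ with a uniform bit $J^*$, independent of $(A,F)$, so that $P(J\ne J^*)\le\operatorname{adv}(J|A,F)$. The pairs $(F,S_{J^*})$ and $(F,S_{\bar J^*})$ have the same law. Fano's inequality, applied to the $cn$-bit strings, gives $H(F,S_{\bar J})\approx H(F,S_J)$. By (16), we also have $H(F,S_J,S_{\bar J})\gtrsim H(F,S_J)+nR$.

Conditioning on $(Z^n,J)$ lowers each of these entropies by at most $I(A,B;Z^n)+1=nI(X,Y;Z)+1$. So, for $S\in\{S_J,S_{\bar J}\}$,
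$$H(F,S|Z^n,J)-\Gamma\gtrsim n\Delta,\qquad H(F,S_0,S_1|Z^n,J)-\Gamma\gtrsim n(R+\Delta).\tag{17}$$
This proves (c), and it proves (d) in the general case.

In the independent case, $\operatorname{adv}(J|A,F,Z^n)=\operatorname{adv}(J|A,F)$. The same coupling then gives $H(S_J|Z^n,J,F)\approx H(S_{\bar J}|Z^n,J,F)$. By subadditivity and the second bound in (17), the sum of the two terms in (d) is $\gtrsim n(R+\Delta)$. The larger term is at least half of this sum. ∎

**Proof of Lemma 3.** A *group* is a set of indices whose bits $J^{(i)}$ have public pairwise sums. Its *bit* is that of its first index. Let $\ell$ be the natural logarithm of Alice's posterior odds that this bit is $0$.

Initially each index is a group, and Alice publicly discards those with $|\ell|\ge\gamma$. Each is discarded with probability at most $\gamma^2/\tanh(\gamma/2)\le3\gamma$.

We maintain the following after stage $s$. The surviving groups have size $2^s$, their bits are independent given Alice's view, and each has $|\ell|<\gamma4^{-s}$. Stage $s\ge1$ has three steps.

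1. The groups are paired, and an unpaired one is discarded. Bob announces the sum of the two bits in each pair, which merges it. The log-odds add up to sign, so now $|\ell|<8\gamma4^{-s}$.
2. Alice announces $\hat\ell$, which is $\ell$ rounded toward zero to a multiple of $\gamma4^{-s}$. This takes four bits per group.
3. If the group's bit has the value favoured by $\hat\ell$, Bob publicly discards the group with probability $1-e^{-|\hat\ell|}\le8\gamma4^{-s}$.

By Bayes' rule, a surviving group has log-odds $\ell-\hat\ell$. Each message concerns one merged group, so Alice's posterior remains a product over groups.

Stop at $s^*=\lfloor\frac12\log N\rfloor$. Bob announces the sum of $\Sigma$ with each surviving group's bit, and $\mathcal I$ is the union of these groups. Alice's log-odds on $\Sigma$ have magnitude at most $N2^{-s^*}\gamma4^{-s^*}=O(N^{-1/2})$. The discussion has at most $N+\sum_s6N2^{-s}+N\le8N$ bits.

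The initial loss exceeds $4\gamma N$ indices with exponentially small probability. Unpaired groups lose at most $\sqrt N$ indices. The loss in step 3 is dominated by a sum of independent variables, with total mean at most $8\gamma N/3$ and squared ranges summing to at most $2N^{3/2}$. By Hoeffding's inequality, it exceeds $11\gamma N/3$ with probability at most $e^{-\gamma^2\sqrt N}$. ∎

The last lemma is standard. Part (ii) is the distributed leftover hash lemma (see [15]).

**Lemma 6.** *(i) If $M$ takes at most $2^k$ values, then $P(T|E,M)\le2^{k+t}P(T|E)$ except with probability $2^{-t}$.*

*(ii) Suppose that, except with probability $\eta$, $P(T_v|E)\le2^{-m-t}$ for $v=0,1$ and $P(T_0,T_1|E)\le2^{-2m-t}$. Let $g_0,g_1$ be independent random functions to $m$ bits. Then $(g_0(T_0),g_1(T_1))$ is within total variation distance $\eta+2^{-t/2}$ of being uniform and independent of $(E,g_0,g_1)$. For a single $T_v$, only its own condition is needed.*

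*Proof.* For (i), $P(T|E,M)\le P(T|E)/P(M|E)$, and the event $P(M|E)<2^{-k-t}$ has probability at most $2^{-t}$. For (ii), remove the exceptional event. Given $E$, the expected collision probability of the hashed pair exceeds that of a uniform law of the same mass by at most $3\cdot2^{-2m-t}$. The Cauchy–Schwarz inequality gives the claim. ∎
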